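# THE MINIMAL MODEL CAPACITY OF NOISY LINEAR SEPARATORS UP TO UNIVERSAL CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax log-loss regret of active learning is a conditional model capacity. For homogeneous linear separators in $\mathbb R^d$ with BSC or BEC label noise, Shayovitz and Feder gave the decay rate $e^{-nC/d}$, where $n$ is the number of labels and $C$ is the capacity of the noise channel. This paper evaluates the regret itself, for every binary-input channel and every centered log-concave feature distribution. Once $d$ exceeds a universal constant, the regret equals $Ce^{-nE_0(1/(d-1))}$ within a factor $K(1+nC)^{K/d}$, where $E_0$ is Gallager's function and $K$ is universal. It is thus determined up to universal constants for all $n\le e^d/C$. The learner performs posterior matching for a tilted channel, in a new random plane at each step. For every $d\ge2$, the untilted learner attains the rate $C/(d-1)$ with high probability.

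**Index Terms**— Active Learning, Model Capacity, Linear Separator, Posterior Matching

## 1. INTRODUCTION

A passive learner receives its training features at random, while an active learner chooses each one after seeing the earlier labels. For linear separators this choice makes the error decay exponentially, even when the labels are noisy. We ask how small the error can be after exactly $n$ labels.

One line of work bounds the order of the label complexity. Margin based and Perceptron based learners are optimal up to constant or logarithmic factors under log-concave or uniform features [3, 4, 5]. With synthesized queries, Chen, Hassani and Karbasi [6] reduce the problem to $d-1$ noisy bisections in planes. A constant factor in the number of labels, however, is a constant factor in the exponent of the error.

Another line treats labeling as communication with feedback, using posterior matching [7, 8, 9]. For one-dimensional search, the capacity of the noise channel gives the sharp constant [10]. Shayovitz and Feder [1] expressed the minimax log-loss regret $R_n$ as a model capacity. By matching one spherical coordinate at a time, they obtained the rate $e^{-nC/d}$ [1, Theorem 5.1], and they treated more general noise and feature densities in [2]. In the related problem of modulation without feedback, Merhav [11] bounded the exponent of the mean error of a $k$-dimensional parameter from above in terms of $E_0(1/k)$. His achievable exponent meets this bound only in the limit of large $k$.

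This work gives a single-letter evaluation of the model capacity. For $d$ above a universal constant $d_0$,

$$\Big|\log\frac{R_n}{C}+nE_0\Big(\frac1{d-1}\Big)\Big|\le K\Big(1+\frac{\log(1+nC)}d\Big). \tag{1}$$

The constant $K$ does not depend on the dimension, the budget, the channel or the feature distribution. For the BSC and BEC the exponent is strictly larger than $C/d$. Beyond the exponent, (1) determines the number of labels needed for regret $\epsilon C$ up to an additive term $O((d+\log\log(e/\epsilon))/C)$.

In the first part of the paper, a change of measure gives the lower bound. In the second part, we show that balanced queries from random planes keep the posterior round. This lets a learner convert the information in its labels into accuracy with essentially no loss.

## 2. MINIMAX PROBLEM FORMULATION

Logarithms are natural. The letters $K,c$ denote positive universal constants whose values may change between occurrences. Let $k=d-1\ge1$, and let $\nu$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^d$.

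For $\theta\in\mathbb S$, the clean label of $x$ is $v(x,\theta)=1\{\langle x,\theta\rangle>0\}$. It passes through a known memoryless channel $W$ with a finite output alphabet, rows $W_0\ne W_1$ and capacity $C$. As in [1], a policy $\phi$ may query any direction. The test feature $X$ has a centered log-concave density, such as the uniform density on a ball used in [1]. After a linear change of coordinates, $X$ is isotropic.

The regret of a predictor $q$ on a given training set is

$$r_n=\mathbf E_X D_{KL}\big(W_{v(X,\theta)}\,\|\,q(\cdot|X,x^n,y^n)\big). \tag{2}$$

The minimax regret and the minimal model capacity are

$$R_n=\inf_{\phi,q}\sup_\theta\mathbf E\,r_n,\qquad M_n=\inf_\phi\sup_{\pi(\theta)}I(Y;\theta|X,X^n,Y^n). \tag{3}$$

Theorem 3.1 of [1] identifies the two. We need only $R_n\ge M_n$, which holds because the mutual information is the least average regret under $\pi$. A learner may use private randomness. Given the training set, this randomness is independent of $\theta$, so by convexity it can be averaged out of $q$ without increasing $\mathbf E r_n$.

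Three groups of elementary estimates will be used.

**Features.** The one- and two-dimensional marginals of $X$ have densities that are at most $Ke^{-c\|x\|}$, and at least $c$ for $\|x\|\le c$ [12, 13]. Let $\Delta=\|\theta-\theta'\|$, and let $\mathcal D$ be the event that $\theta,\theta'\in\mathbb S$ label $X$ differently. This event is a double wedge with angle between $\Delta$ and $\pi\Delta/2$, and on it $|\langle X,\theta'\rangle|\le|\langle X,\theta-\theta'\rangle|$. Integration gives, for $\sigma>0$,

$$P(\mathcal D)\ge c\Delta,\qquad \mathbf E\big[|\langle X,\theta'\rangle|1_{\mathcal D}\big]\le K\Delta^2,\qquad \mathbf Ee^{-|\langle X,\theta'\rangle|/\sigma}\le K\sigma. \tag{4}$$

**Channels.** For a binary-input channel $V$, write

$$V_a=aV_1+(1-a)V_0,\qquad b(V)=\sum_y\frac{(V_1-V_0)^2}{V_1+V_0}\le2.$$

Since $\min(a,1-a)(V_0+V_1)\le V_a\le V_0+V_1$,

$$\sum_y\sqrt{V_aV_{a'}}\le1-\frac{b(V)(a-a')^2}8, \tag{5}$$

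$$\sum_y\frac{V_a^2}{V_{a'}}\le1+\frac{b(V)(a-a')^2}{\min(a',1-a')}. \tag{6}$$

By (5) and $D_{KL}(P\|P')\ge2(1-\sum\sqrt{PP'})$, a $Ber(a)$ input to $W$ has mutual information at least $b(W)a(1-a)/4$. By (6), $D_{KL}(W_v\|W_{1/2})\le b(W)/2$. Hence $b(W)/16\le C\le b(W)/2$. Also by (6),

$$-\frac{d}{da}D_{KL}(W_1\|W_a)=\frac{\sum_yW_1^2/W_a-1}{1-a}\le\frac{b(W)}a .$$

Integrating, and then exchanging the two inputs, gives

$$D_{KL}(W_1\|W_a)\le16C\log\frac1a,\qquad D_{KL}(W_0\|W_a)\le16C\log\frac1{1-a}. \tag{7}$$

**Caps.** A cap of Euclidean radius $s\le2$ satisfies

$$(s/4)^k\le\nu(B(w,s))\le s^k. \tag{8}$$

The lower bound follows from [14, Lemma 2.3]. The upper bound holds for every $s>0$, since a cap of angle $\varphi\le\pi/2$ has measure at most $\frac12\sin^k\varphi$.

## 3. LOWER BOUND ON THE MODEL CAPACITY

In this section the problem is transferred to the tilted channel of the sphere-packing bound [15]. For $0<\rho\le1$, Gallager's function is

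$$E_0(\rho)=-\log\min_{Q\in[0,1]}\sum_yg_Q(y)^{1+\rho},\qquad g_Q=QW_1^{\frac1{1+\rho}}+(1-Q)W_0^{\frac1{1+\rho}}. \tag{9}$$

For a fixed input distribution, this function is concave in $\rho$, and its slope at zero is the mutual information [15, Theorem 5.6.3]. Together with (5), used at $\rho=1$ and $Q=1/2$, this gives $\rho C/8\le E_0(\rho)\le\rho C$.

Let $Q$ attain the minimum in (9), and put $V_v=e^{E_0(\rho)}g_Q^\rho W_v^{1/(1+\rho)}$. For $\rho=0$, let $V=W$, let $E_0(0)=0$, and let $Q$ achieve capacity.

**Lemma 3.1.** *$V$ is a channel, $Q\in[1/3,2/3]$, $0<b(V)\le72C$, and*

$$W_v=e^{-E_0(\rho)}V_v\,(V_v/V_Q)^\rho. \tag{10}$$

*Proof.* Let $\rho>0$. The sum in (9) equals one at both endpoints, so the minimum is interior. Stationarity says that $\sum_yg_Q^\rho W_v^{1/(1+\rho)}$ does not depend on $v$, so it equals $e^{-E_0}$. Thus $V$ is a channel and $V_Q=e^{E_0}g_Q^{1+\rho}$. This gives (10), and $V_0\ne V_1$.

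Let $f(t)=((1+t)^{1+\rho}-1-(1+\rho)t)/\rho$ for $t\ge-1$, interpreted as a limit when $\rho=0$. Since $f''$ is nonincreasing, so is $f(t)/t^2$. Also $f(-1)=1$ and $f(2)\ge3\log3-2>1$. Therefore $f(t)\le t^2$, and $f(t)>t^2/4$ for $0\ne t\le2$.

Put $\xi=(V_1-V_0)/V_Q$. Under $V_Q$, the variables $f((1-Q)\xi)$ and $f(-Q\xi)$ have the same mean. It is $(e^{E_0}-1)/\rho\le2C$ when $\rho>0$, and $C$ when $\rho=0$. If $Q\le1/3$, then $t=Q\xi\in[-1/2,1]$, and whenever $\xi\neq0$,

$$f((1-Q)\xi)\ge f(2t)>t^2\ge f(-Q\xi).$$

This is a contradiction, and the case $Q\ge2/3$ is symmetric. Finally $-Q\xi\le2$, so $2C\ge\mathbf E\xi^2/36\ge b(V)/36$. □

Fix any learner and let $\theta\sim\nu$. Write $P_W$ and $P_V$ for the laws obtained by feeding this same learner through $W$ and through $V$. With $v_t=v(x_t,\theta)$, equation (10) gives

$$\frac{dP_W}{dP_V}=e^{-nE_0(\rho)+\rho\Sigma_n},\qquad \Sigma_n=\sum_{t=1}^n\log\frac{V_{v_t}(y_t)}{V_Q(y_t)}. \tag{11}$$

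The next theorem is a finite-length counterpart, with feedback, of the converse in [11]. It is also close in spirit to Arikan's guessing inequality [16].

**Theorem 3.2.** *For all $d\ge2$ and $n\ge0$,*

$$R_n\ge M_n\ge cC(1+nC)^{-1/k}e^{-nE_0(1/k)}. \tag{12}$$

*Proof.* Fix a policy and the prior $\nu$. Let $\theta'$ be a sample from the $W$-posterior, and let $a_X$ be the posterior probability that $X$ has clean label one. By Section 2,

$$I(Y;\theta|X,X^n,Y^n)\ge\frac{b(W)}4\mathbf E_W[a_X(1-a_X)]\ge cC\,\mathbf E_W\Delta.$$

Take $\rho=1/k$ and $b=b(V)$, and regard the rule producing $\theta'$ as part of the learner. By (11),

$$\mathbf E_W\Delta=e^{-nE_0(1/k)}\,\mathbf E_V\big[(e^{\Sigma_n}\Delta^k)^{1/k}\big].$$

We have $\mathbf E_Ve^{-\Sigma_n}\le1$, and $\mathbf E_Ve^{\Sigma_n}\le e^{2bn}$ by (6). With $P_V$-probability above $0.7$, therefore, $\Sigma_n\in(-2,2bn+2]$. This range is covered by at most $2bn+5$ intervals $(j-1,j]$.

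Let $P_*$ be the law under which the labels are i.i.d. $V_Q$, independently of $\theta$. Then $dP_V/dP_*=e^{\Sigma_n}$, and (8) gives

$$P_V\big(j-1<\Sigma_n\le j,\ e^{\Sigma_n}\Delta^k\le\eta\big)\le e^jP_*(\Delta^k\le\eta e^{1-j})\le e\eta.$$

For $\eta=1/(5e(2bn+5))$ it follows that $P_V(e^{\Sigma_n}\Delta^k>\eta)\ge1/2$. Since $b\le72C$, this proves (12). □

## 4. POSTERIOR GEOMETRY UNDER BALANCED QUERIES

A large posterior density does not by itself imply a small error, because the posterior may be elongated or have several modes. In this section we show that random planes prevent this. As in Query by Committee [17], accuracy is measured between two posterior samples.

Throughout the section $\theta\sim\nu$, the labels pass through a channel $V$, and $b=b(V)>0$. Let $\mathcal F_t$ be the learner's history and let $\mu_t$ be the posterior density with respect to $\nu$. Write $m_t(A)=\int_A\mu_td\nu$. The *split* of query $t+1$ is $a_{t+1}=m_t\{w:v(x_{t+1},w)=1\}$, so that

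$$\mu_{t+1}(w)=\mu_t(w)\frac{V_{v(x_{t+1},w)}(y_{t+1})}{V_{a_{t+1}}(y_{t+1})}. \tag{13}$$

Call a policy *balanced planar* if it has the following two properties.

- Every split lies in $[1/3,2/3]$.
- Every query has the form $G\zeta$. Given the past, $G\in\mathbb R^{d\times2}$ has density at most 2 with respect to the standard Gaussian law. The unit vector $\zeta\in\mathbb R^2$ may depend on $G$ and on the past.

Fix such a policy and put $S_t=\log\mu_t(\theta)$. By (5) and (6), for $t\le u$,

$$\mathbf E[e^{-(S_u-S_t)/2}|\mathcal F_t,\theta]\le e^{-b(u-t)/72},\qquad \mathbf E[e^{S_u-S_t}|\mathcal F_t,\theta]\le e^{2b(u-t)}. \tag{14}$$

For $s\le1$, let $\mathcal P_s$ be the Voronoi partition of a maximal $s$-separated subset of $\mathbb S$. A cell $A$ with center $w_A$ satisfies

$$A\subset B(w_A,s),\qquad (s/8)^k\le\nu(A)\le s^k. \tag{15}$$

Let $\bar\Delta(w,w')=\min(\|w-w'\|,\|w+w'\|)$ be the projective distance. By (8) and (15), for $\lambda\ge1$ at most $(32\lambda)^k$ centers lie within projective distance $\lambda s$ of any point.

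A query $x$ *separates* $w$ from $w'$ if $\langle x,w\rangle\langle x,w'\rangle\le0$. For $A\in\mathcal P_s$, define

$$p_t(A)=\sup_{w\in B(w_A,2s)}P(x_{t+1}\text{ separates }w\text{ from }w_A\,|\,\mathcal F_t).$$

The first lemma says that a query seldom cuts two distant cells at once, however $\zeta$ is chosen.

**Lemma 4.1.** *Let $\|w-w_0\|\le2s$, $\|w'-w_0'\|\le2s$ and $\ell=\bar\Delta(w_0,w_0')>0$. Given $\mathcal F_t$, the next query separates both $w$ from $w_0$ and $w'$ from $w_0'$ with probability at most $K\sqrt{s/\ell}$. Consequently,*

$$\sum_{A\in\mathcal P_s}p_t(A)^{6k}\le K^k. \tag{16}$$

*Proof.* We may assume $s\le\ell$. Put $r=\sqrt{s\ell}$. By Markov's inequality, $\|G^T(w-w_0)\|$ and $\|G^T(w'-w_0')\|$ are both at most $r$, except with probability $Ks/\ell$. When they are, the two separations force $|\langle x,w_0\rangle|\le r$ and $|\langle x,w_0'\rangle|\le r$.

Let $w_0,w_1$ be an orthonormal basis of the span of $w_0,w_0'$. Since $|\langle w_0',w_1\rangle|\ge\ell/\sqrt2$, we get $|\langle x,w_1\rangle|\le3r/\ell$. Hence the $2\times2$ matrix $G^T[w_0\ w_1]$ has a singular value at most $4r/\ell$. A singular value at most $\epsilon$ puts one column within $\sqrt2\epsilon$ of the line spanned by the other. For a Gaussian matrix this has probability at most $K\epsilon$, which proves the first claim.

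Now fix $\delta\in(0,1)$. Among the cells with $p_t(A)>\delta$, take a maximal family whose centers are at projective distances above $\lambda s$, where $\lambda=K\delta^{-4}$. Each member has a separation event of probability above $\delta$. For large enough $K$, any two of these events meet with probability at most $\delta^2/4$. If there were $m=\lceil2/\delta\rceil$ members, the union of their events would have probability at least $m\delta-\binom m2\delta^2/4>1$.

Thus at most $(2/\delta)(32\lambda)^k\le(K/\delta)^{5k}$ cells have $p_t(A)>\delta$. Integrating this count against $6k\delta^{6k-1}d\delta$ gives (16). □

Let $A_\theta\in\mathcal P_s$ be the cell containing $\theta$, and put $N_u(A)=b\sum_{t<u}\sqrt{p_t(A)}$. Next we show that the true cell is rarely cut before the density at $\theta$ reaches $s^{-k}$.

**Lemma 4.2.** *For every $u$ and $z\ge0$,*

$$P\big(S_u\le k\log(1/s),\ N_u(A_\theta)>z+k\big)\le e^{Kk-cz}. \tag{17}$$

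*Proof.* Write $p_t=p_t(A_\theta)$ and $\mathcal A=\{S_u\le k\log(1/s)\}$. Given $\mathcal F_t$, the density of $\theta$ is $\mu_t$. Hence (15) and (16) give

$$\mathbf E[p_t^{6k}e^{-S_t}]\le\mathbf E\sum_A\nu(A)p_t(A)^{6k}\le(Ks)^k.$$

By (14) and Cauchy–Schwarz,

$$\mathbf E[p_t^{3k}1_{\mathcal A}]\le s^{-k/2}\,\mathbf E[p_t^{3k}e^{-S_u/2}]\le K^ke^{-b(u-t)/72}.$$

The terms of $N_u$ with $b(u-t)\le z$ contribute at most $z$. By Minkowski's inequality, the sum of the other terms, multiplied by $1_{\mathcal A}$, has $L^{6k}$ norm at most

$$Kb\sum_{j>z/b}e^{-bj/(432k)}\le Kk\,e^{-z/(432k)}.$$

Markov's inequality with exponent $6k$ proves (17). □

A cell that is rarely cut has nearly the likelihood of its center. This yields a short list of candidate cells.

**Lemma 4.3.** *For every $u$, $s\le1$ and $z\ge0$, there is an $\mathcal F_u$-measurable list $\mathcal L\subset\mathcal P_s$ of at most $e^{5z+7k}$ cells such that*

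$$P\big(-k<S_u-k\log(1/s)\le0,\ A_\theta\notin\mathcal L\big)\le e^{Kk-cz}.$$

*Proof.* For each cell $A$, let $\delta_t=\min(1/2,\sqrt{p_t(A)})$. Predict label $t+1$ by $\tilde V_{t+1}^A=(1-\delta_t)V_v+\delta_tV_{1-v}$, where $v=v(x_{t+1},w_A)$. Define

$$U_u(A)=\prod_{t=1}^u\frac{\tilde V_t^A(y_t)}{V_{a_t}(y_t)},\qquad L_u=\frac{e^{S_u}}{U_u(A_\theta)}=\prod_{t=1}^u\frac{V_{v_t}(y_t)}{\tilde V_t^{A_\theta}(y_t)}.$$

Given the past and the query, $y_t$ has law $V_{a_t}$, so $\mathbf EU_u(A)\le1$. Given $\theta$ and $\mathcal F_t$, the labels of $\theta$ and of its center differ with probability at most $p_t=p_t(A_\theta)$. Thus (6) gives

$$\mathbf E[L_{t+1}/L_t\,|\,\mathcal F_t,\theta]\le1+b(\delta_t+p_t/\delta_t)\le1+3b\sqrt{p_t}.$$

When $p_t=0$, the ratio is one almost surely. It follows that $\mathbf E[L_ue^{-3N_u(A_\theta)}]\le1$.

Suppose $S_u$ is in the stated range. By Lemma 4.2 and Markov's inequality, outside an event of probability $e^{Kk-cz}$ we have

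$$L_u\le e^{4z+3k}\qquad\text{and}\qquad\sum_A\nu(A)U_u(A)\le e^z.$$

The first inequality and (15) give $\nu(A_\theta)U_u(A_\theta)\ge e^{-4z-7k}$. By the second, at most $e^{5z+7k}$ cells satisfy this lower bound. Let $\mathcal L$ consist of the cells satisfying it, and let $\mathcal L$ be empty if there are too many. □

Call a random variable $Z$ at horizon $n$ *controlled* if

$$P(Z>z)\le(1+bn)e^{Kk-cz}\quad\text{for all }z\ge0. \tag{18}$$

Sums and maxima of a bounded number of controlled variables are controlled. The same bound with $(1+bn)^2$ also suffices, since a probability is at most its square root.

**Theorem 4.4.** *Let $\theta'$ be a fresh sample from $\mu_n$, and put $S_n'=\log\mu_n(\theta')$ and $\Delta=\|\theta-\theta'\|$. For every balanced planar policy and every $d\ge2$, the variables*

$$S_n+k\log\Delta,\qquad S_n'+k\log\Delta,\qquad S_n-S_n'$$

*are controlled.*

Note that $e^{-S_n/k}$ is, up to a constant, the radius of a cap on which the uniform density is $e^{S_n}$. The theorem says that the posterior is hardly wider than this cap.

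*Proof.* Write $\bar\Delta=\bar\Delta(\theta,\theta')$. For a set $A$ and a query, let $a(A)$ be the fraction of the posterior mass of $A$ that has clean label one. By (13), the mass of $A$ is multiplied by $V_{a(A)}(y)/V_a(y)$, where $a$ is the split and $y\sim V_a$. Sets of mass zero may be ignored.

*Step 1: two distant cells cannot both keep their mass.* Let $A\in\mathcal P_s$ and $A'\in\mathcal P_{s'}$, with $s\le s'$ and $\bar\Delta(w_A,w_{A'})\ge\lambda s'$. Let $\alpha,\alpha'$ be the fractions of their posterior masses that the next query separates from their centers. By Lemma 4.1, we can fix a universal $\lambda\ge1$ for which $\mathbf E[\alpha\alpha'|\mathcal F_t]\le1/72$.

With probability at least $1/2$, then, $\min(\alpha,\alpha')\le1/6$. In that case $a(A)$ or $a(A')$ differs from $a$ by at least $1/6$. Given the query, Cauchy–Schwarz bounds the expected multiplier of $(m_t(A)m_t(A'))^{1/4}$ by

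$$\Big(\sum_y\sqrt{V_{a(A)}V_a}\ \sum_y\sqrt{V_{a(A')}V_a}\Big)^{1/2}.$$

By (5), the average of this over the query is at most $1-b/1152$. Hence, for $u\le n$,

$$P(\theta\in A,\theta'\in A'|\mathcal F_u)=\mathbf E[m_n(A)m_n(A')|\mathcal F_u]\le e^{-b(n-u)/1152}. \tag{19}$$

*Step 2: $S_n+k\log\bar\Delta$ is controlled.* Fix $z\ge0$. Put $T=\lceil K_1(z+k)/b\rceil$ for a large universal $K_1$, and $u=\max(n-T,0)$. By (14), except with probability $2e^{-z}$,

$$S_n-S_u\le2bT+z,\qquad S_u\le2bn+z.$$

We show that $S_u+k\log\bar\Delta\le Kk$ outside a further small event. This is immediate if $S_u\le0$, which covers $u=0$. Otherwise $S_u\in(k(j-1),kj]$ for some $1\le j\le J=\lceil(2bn+z)/k\rceil$. Let $\mathcal L_j$ be the list of Lemma 4.3 for $s=e^{-j}$. Except with total probability $Je^{Kk-cz}$, the cell $A\in\mathcal P_{e^{-j}}$ containing $\theta$ belongs to $\mathcal L_j$.

If $\bar\Delta\le(\lambda+2)e^{-j}$, we are done. If not, there is an integer $i\in[0,j]$ with

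$$(\lambda+1)e^{-i}\le\bar\Delta(\theta',w_A)<(\lambda+1)e^{1-i}.$$

The cell $A'\in\mathcal P_{e^{-i}}$ containing $\theta'$ then satisfies $\lambda e^{-i}\le\bar\Delta(w_A,w_{A'})\le7\lambda e^{-i}$. Each listed cell has at most $(J+1)K^k$ such partners. The lists are $\mathcal F_u$-measurable, so (19) bounds the probability of this case by

$$J(J+1)K^ke^{5z+7k}e^{-bT/1152}.$$

Since $J\le(1+z)(1+2bn)$, a large enough $K_1$ gives

$$P\big(S_n+k\log\bar\Delta>K(z+k)\big)\le(1+bn)^2e^{Kk-cz}.$$

*Step 3: the sign is correct.* We claim that

$$P(\Delta\ne\bar\Delta)\le(1+bn)e^{Kk-cbn}. \tag{20}$$

Now take $s=e^{-bn/(100k)}$ and $u=\lfloor n/400\rfloor$. By (14), the events $S_n\le bn/50$ and $S_u>bn/100$ each have probability at most $e^{-cbn}$. Step 2 and Lemma 4.2 therefore give

$$\bar\Delta\le s,\qquad N_u(A_\theta)\le bu/8+k,$$

outside an event whose probability is bounded as in (20). If also $\Delta\ne\bar\Delta$, then $\theta'\in A_\theta^-$, where $A^-=B(-w_A,2s)$.

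Fix $A\in\mathcal P_s$ and let $H_t=\sqrt{m_t(A)m_t(A^-)}$. Then $H_0\le4^k\nu(A)$. Define $\alpha$ as in Step 1. Let $\alpha^-$ be the posterior fraction of points $w\in A^-$ for which the query separates $-w$ from $w_A$. Both fractions have conditional mean at most $p_t(A)$.

Since $|a(A)-a(A^-)|\ge1-\alpha-\alpha^-$, the square of the left side has conditional mean at least $1-4p_t(A)$. By (5),

$$\mathbf E[H_{t+1}|\mathcal F_t]\le H_t\min\{1,e^{-b(1-4p_t(A))/8}\}.$$

Use the second entry of the minimum for $t<u$, and the first afterwards. On $\mathcal E_A=\{N_u(A)\le bu/8+k\}$ we have $\frac b8\sum_{t<u}(1-4p_t(A))\ge bu/16-k/2$. Thus

$$P(\theta\in A,\theta'\in A^-,\mathcal E_A)=\mathbf E[H_n^21_{\mathcal E_A}]\le\mathbf E[H_n1_{\mathcal E_A}]\le4^k\nu(A)e^{k/2-bu/16}.$$

Summing over $A$ proves (20).

For $z\le4bn$, Step 2 and (20) give (18) for $S_n+k\log\Delta$. For $z>4bn$, use $\Delta\le2$ and (14), which gives $P(S_n>z-k)\le e^{k-z/2}$. So $S_n+k\log\Delta$ is controlled. By exchangeability, $S_n'+k\log\Delta$ has the same law.

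*Step 4: the two densities are comparable.* Suppose $S_n-S_n'>2z$ and $S_n+k\log\Delta\le z$. Then $\theta'$ lies in a cap around $\theta$ of measure at most $e^{z-S_n}$, at a point of density below $e^{S_n-2z}$. Given $\theta$ and $\mathcal F_n$, this has probability at most $e^{-z}$. Hence $S_n-S_n'$ is controlled. □

## 5. OPTIMAL ACTIVE LEARNING OF LINEAR SEPARATORS

### 5.1. Planar Posterior Matching

In this section we give a learner that meets the bound of Theorem 3.2. Planar Posterior Matching (PPM) updates its weights as though the channel were the tilted channel $V$. Updating with a pessimistic noise level goes back to Burnashev and Zigangirov [8], and bisection within a plane is used in [1, 6]. PPM keeps one posterior on the whole sphere and changes the plane at every step.

Call $G$ *feasible* if some query $G\zeta$ has split $Q$. The split is continuous in $\zeta$, and $\zeta$ and $-\zeta$ have complementary splits. A split of $1/2$ is therefore available for almost every $G$. For the BSC and BEC we have $Q=1/2$, so the fallback below never occurs.

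**Algorithm 1** Planar Posterior Matching with parameter $\rho$

1. Compute $Q$ and $V$ as in Section 3, and set $\mu_0=1$.
2. **For** $t=0,\dots,n-1$ **do**
   - If a standard Gaussian $G$ is feasible with probability at least $1/2$, draw $G$ conditioned on feasibility and choose $\zeta$ with split $Q$.
   - Otherwise (*fallback*), draw a standard Gaussian $G$ and choose $\zeta$ with split $1/2$.
   - Query $x_{t+1}=G\zeta$ and update $\mu_t$ by (13).
3. Draw $\theta'$ from $\mu_n$ and set $\sigma=\mu_n(\theta')^{-1/k}$.
4. Predict $q(\cdot|x)=W_{\hat a(x)}$, where $\hat a(x)=1/(1+e^{-\langle x,\theta'\rangle/\sigma})$.

Among several choices of $\zeta$, take the one with least polar angle. The queries do not depend on $n$, and under $P_V$ the policy is balanced planar.

Under $\hat a$, the log-loss of the clean label is at most $e^{-|\langle X,\theta'\rangle|/\sigma}+|\langle X,\theta'\rangle|1_{\mathcal D}/\sigma$. By (4) and (7),

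$$r_n\le KC\bar r_n,\qquad \bar r_n=\sigma+\Delta^2/\sigma. \tag{21}$$

The algorithm is rotation equivariant, so the law of $\bar r_n$ is the same for every $\theta$. It is therefore enough to study $\theta\sim\nu$.

**Lemma 5.1.** *Under $P_V$, the variable $Z_n=\Sigma_n+k\log\bar r_n$ is controlled.*

*Proof.* We have

$$e^{S_n/k}\bar r_n=e^{(S_n-S_n')/k}+(e^{S_n/k}\Delta)(e^{S_n'/k}\Delta).$$

By Theorem 4.4, $S_n+k\log\bar r_n$ is controlled. It remains to treat

$$\Sigma_n-S_n=\sum_{t=1}^n\log\frac{V_{a_t}(y_t)}{V_Q(y_t)}.$$

Only fallback steps contribute to this sum. If $F$ is their number, (6) gives $\mathbf E_Ve^{\Sigma_n-S_n-bF}\le1$. So it suffices to control $bF$.

Let $\Delta_t$ be the distance between two independent samples from $\mu_t$, and suppose $\mathbf E[\Delta_t|\mathcal F_t]\le1/18$. Then some $w_0\in\mathbb S$ satisfies $\int\|w-w_0\|\mu_td\nu\le1/18$. For a standard Gaussian $G$, take $\zeta=G^Tw_0/\|G^Tw_0\|$.

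A point $w$ can have label zero only if $\|G^T(w-w_0)\|\ge\|G^Tw_0\|$. Comparing both squared norms with $\epsilon=\|w-w_0\|$ bounds the probability of this by $2\epsilon+\epsilon/2\le3\epsilon$. The expected mass with label zero is thus at most $1/6$. With probability at least $1/2$, the split of $\zeta$ is at least $2/3$ and that of $-\zeta$ is at most $1/3$. Such a $G$ is feasible, so there is no fallback.

Since $\Delta_t\le2$, a fallback implies $P(\Delta_t>1/36\,|\,\mathcal F_t)\ge1/72$. By (14) and Theorem 4.4 at horizon $t$, step $t+1$ is a fallback with probability at most

$$72\Big[P\Big(S_t\le\frac{bt}{50}\Big)+P\Big(S_t+k\log\Delta_t>\frac{bt}{50}-k\log36\Big)\Big]\le e^{Kk-cbt}.$$

The steps with $t\le z/b$ contribute at most $z+2$ to $bF$. The others contribute at most $e^{Kk-cz}$ in expectation. Hence $P(bF>z+3)\le e^{Kk-cz}$. □

### 5.2. Regret and label complexity

**Theorem 5.2** (Minimal model capacity)**.** *There are universal constants $c,K,d_0$ with the following property. For every binary-input channel of capacity $C>0$, every centered log-concave feature density, every $d\ge d_0$ and every $n\ge0$,*

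$$c\,(1+nC)^{-\frac1{d-1}}\le\frac{M_n}{Ce^{-nE_0(\frac1{d-1})}}\le\frac{R_n}{Ce^{-nE_0(\frac1{d-1})}}\le K(1+nC)^{\frac K{d-1}}. \tag{22}$$

*PPM with $\rho=1/(d-1)$ attains the upper bound for all $n$ simultaneously. In particular, both ratios lie between positive universal constants when $n\le e^d/C$.*

*Proof.* The first two inequalities are Theorem 3.2. By (11),

$$\mathbf E_W\bar r_n=e^{-nE_0(1/k)}\,\mathbf E_Ve^{Z_n/k}.$$

Let $c_1,K_2$ be the constants in (18) for $Z_n$, and put $z_0=(K_2k+\log(1+bn))/c_1$. Then $P_V(Z_n>z_0+z)\le e^{-c_1z}$. For $k\ge2/c_1$, integration gives

$$\mathbf E_Ve^{Z_n/k}\le2e^{z_0/k}\le K(1+bn)^{K/k}.$$

Now apply (21) and $b\le72C$. □

Note that for the channels of [1] the exponent is strictly larger than $C/d=C\rho/(1+\rho)$. For the BEC,

$$E_0(\rho)=-\log\big(p+(1-p)2^{-\rho}\big)\ge(1-p)(1-2^{-\rho})\ge\frac{C\rho}{1+\rho\log2}>\frac Cd.$$

For the BSC with $0<p<1/2$, put $\psi(t)=\log\cosh(\frac t2\log\frac{1-p}p)$. In divided differences, $d\,E_0(1/k)=\psi[0,k/d,1]$ and $C=\psi[0,1,1]$. The first is larger because $\psi'''<0$ on $(0,1]$.

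**Corollary 5.3.** *For $d\ge d_0$ and $0<\epsilon\le1$, the least $n$ with $R_n\le\epsilon C$ is*

$$\frac{\log(1/\epsilon)}{E_0(1/(d-1))}+O\Big(\frac{d+\log\log(e/\epsilon)}C\Big), \tag{23}$$

*with a universal implied constant.*

*Proof.* Write $E_0=E_0(1/k)$ and $n=\log(1/\epsilon)/E_0+m/C$. Since $E_0\ge C/(8k)$, Theorem 5.2 gives

$$\Big|\log\frac{R_n}{\epsilon C}+\frac{mE_0}C\Big|\le\frac Kk\Big(k+\log\big(1+8k\log(1/\epsilon)+|m|\big)\Big).$$

Once $|m|$ exceeds a universal multiple of $d+\log\log(e/\epsilon)$, the right side is below $|m|/(8k)\le|m|E_0/C$. The sign of $m$ then decides whether $R_n\le\epsilon C$. □

The mean regret is governed by unusually noisy training sets. On a typical training set the regret decays at rate $C/(d-1)$, and here no restriction on the dimension is needed.

**Theorem 5.4.** *Let $d\ge2$, $0<\delta<1$ and $L=\log(2/\delta)$. For every $\theta$, PPM with $\rho=0$ satisfies, with probability at least $1-\delta$,*

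$$r_n\le KC\exp\Big(-\frac{nC-K\sqrt{nCL}-KL}{d-1}\Big). \tag{24}$$

*Proof.* Here $V=W$. By Lemma 5.1, $Z_n\le K(k+\log(1+nC)+L)$ except with probability $\delta/2$.

For $\ell\ge0$ and $0\le\eta\le1/2$, Taylor's formula in $\eta$ gives

$$\ell^{1-\eta}\le\ell-\eta\ell\log\ell+\tfrac12\eta^2\max(\ell,\sqrt\ell)\log^2\ell\le\ell-\eta\ell\log\ell+K\eta^2(\ell-1)^2.$$

Take $\ell=W_v/W_Q$ and average under $W_Q$. Both inputs satisfy $D_{KL}(W_v\|W_Q)=C$, and (6) bounds the mean of $(\ell-1)^2$ by $KC$. Therefore

$$\mathbf Ee^{-\eta\Sigma_n}\le e^{-\eta nC+K\eta^2nC}.$$

With $\eta=\min(1/2,\sqrt{L/(nC)})$, Markov's inequality gives $\Sigma_n\ge nC-K\sqrt{nCL}-KL$ except with probability $\delta/2$. Substitute both bounds in $\bar r_n=e^{(Z_n-\Sigma_n)/k}$, and use (21) and $\log(1+nC)\le\sqrt{nC}$. □

## 6. DISCUSSION

The Redundancy-Capacity theorem of [1] leaves an optimization over all adaptive policies. For linear separators we have evaluated it in single-letter form, uniformly over the noise channel and the log-concave feature distribution. The main tool is Theorem 4.4, whose loss in accuracy does not accumulate from one scale to the next.

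Three limitations remain. First, the upper bound in expectation is proved only for $d\ge d_0$, and we have not computed or optimized $d_0$. In smaller dimensions our results are Theorems 3.2 and 5.4. Second, the factor $(1+nC)^{O(1/d)}$ in (22) is unresolved, although it matters only when $nC$ is superexponential in $d$. Third, PPM integrates over the sphere, and unlike the successive scheme of [1] it comes with no polynomial bound on its running time.
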